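# Learning Total Orders and Unbounded Ratings in Almost Constant Time per Comparison

Claude

*Autonomous unpublished manuscript*

## Abstract

Predicting comparisons among $n$ items is a basic problem of online learning. The known methods with near-optimal guarantees maintain a high-dimensional distribution or a dense matrix, while cheap methods such as the Perceptron and the Elo system have much weaker guarantees. We show that both advantages can be had at once, up to factors $n^{o(1)}$. We give a deterministic algorithm which learns a total order with $n^{1+o(1)}$ mistakes in time $n^{o(1)}$ per round. For arbitrary outcomes, a variant has log-loss regret $n^{1+o(1)}\log^3T$ against all Bradley–Terry models, with no bound on the ratings, in time $n^{o(1)}\log T$ per round. Randomized versions are optimal up to polylogarithmic factors, with $O(n^\epsilon)$ in place of $n^{o(1)}$ in the running time. The algorithms take the square-root-free diagonal step of SC-Adagrad in coordinates which are created and deleted during learning.

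## 1 Introduction

Pairwise comparisons are used to rank players, search results and language models, and they often arrive as a stream. Two classical formulations allow an adversary to choose the pairs.

In the first, the answers follow an unknown total order. Goldman et al. (1993) attain the optimal $O(n\log n)$ mistakes, at the price of approximately counting linear extensions for each prediction. Later approaches to predicting orders use matrix exponentials (Hazan et al., 2012) or centroids of polytopes (Alon et al., 2026).

In the second, the answers are arbitrary and the learner competes in log-loss with the best Bradley–Terry model. Matsumoto et al. (2015) showed that the best ratings can differ by order $n\log T$, which makes the bound of the Online Newton Step (Hazan et al., 2007) exponential in $n$. They obtained regret $O(n^{5/2}T^{1/3}\log T)$. Bayesian mixtures attain $O(n\log(nT))$ (Kakade & Ng, 2004; Foster et al., 2018), but they are implemented by log-concave sampling (Di Gennaro et al., 2026). In practice one uses Elo, which is gradient descent (Tang et al., 2025), or a diagonal approximation of the mixture. For the latter, Shamir & Szpankowski (2021) observe logarithmic regret in experiments.

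This leaves open whether near-optimal prediction is possible at nearly the cost of Elo. For neither problem do we know an earlier method whose bound is almost linear in $n$ and polylogarithmic in $T$, and which spends even $o(n)$ time in every round.

We answer the question positively for both problems. For total orders we obtain $O(n\log^2n)$ expected mistakes in time $O(n^\epsilon)$ per round, for any fixed $\epsilon>0$. For Bradley–Terry models we obtain expected regret $O(n\log n\,\log(nT)\log^2T)$ in time $O(n^\epsilon\log T)$ per round, without assumptions on the schedule, the outcomes or the ratings. We then remove the randomization and reduce $n^\epsilon$ to $n^{o(1)}$, at the cost of a factor $n^{o(1)}$ in the bounds.

The starting point is the analysis of SC-Adagrad by Mukkamala & Hein (2017). There the growth of a diagonal metric is paid for by coordinate-wise curvature, and a decrease of the metric contributes a negative term to the regret. A comparison has no coordinate-wise curvature in the ratings. We therefore use selected past comparisons as coordinates. Curvature pays for creating a coordinate, and the negative term obtained by deleting it pays for its replacement. The second effect removes the polynomial dependence on the margin and on the range of the ratings.

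## 2 Problem Statement

This section collects the tools, defines the two learning problems, and recalls the argument behind SC-Adagrad.

### 2.1 Notation and Technical Statements

Throughout, $n,T\ge2$ and $[n]=\{1,\dots,n\}$. We write $\sigma(x)=1/(1+e^{-x})$ and $\ell(x)=\log(1+e^{-x})$, and we set $\operatorname{sign}(0)=1$. Arithmetic operations, $\exp$ and $\log$ have unit cost.

For a pair $e=(i,j)$ with $i\ne j$ and $u\in\mathbb R^n$, let $u(e)=u_i-u_j$. The edges of our graphs are ordered pairs which may be traversed in either direction. If $P$ is a path from $i$ to $j$, let $s_f=1$ for the edges $f$ traversed forwards and $s_f=-1$ for the others. Then
$$u(e)=\sum_{f\in P}s_f\,u(f).\tag{1}$$

For $r>0$ we use the Huber function
$$\phi_r(v)=\max_{|\Delta|\le r}\big(\Delta v-\Delta^2/4\big).$$

**Lemma 2.1.** *The function $\phi_r$ is convex and even, and $0\le\phi_r(v)\le\min\{v^2,r|v|\}$. For any collection of at most $h$ numbers $v_i$,*
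$$\phi_r\Big(\sum_iv_i\Big)\le h\sum_i\phi_r(v_i).$$

**Proof:** The function is a maximum of affine functions over a symmetric set containing $0$. Dropping the constraint gives the bound $v^2$, and dropping the quadratic term gives $r|v|$. Substituting $\Delta=h\Delta'$ shows that $\phi_r(hv)=h^2\phi_{r/h}(v)\le h^2\phi_r(v)$. Pad the collection with zeros to size $h$, apply this inequality to its mean, and use convexity. $\square$

**Definition 2.1.** Let $h\ge2$ be an integer and $\tau\ge h$. An *$(h,\tau)$-router* is a deterministic data structure for a graph on $[n]$, initially empty. It supports edge insertions, edge deletions and queries, each in worst-case time $\tau$. A query $(i,j)$ either returns a simple path from $i$ to $j$ with at most $h$ edges, or *fails*. It may fail only if the distance between $i$ and $j$ exceeds $2\lceil\log_2n\rceil$.

We insert a pair into a router only when a query for that pair has just failed. The girth argument of Althöfer et al. (1993) then keeps the graph sparse, also under deletions.

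**Lemma 2.2.** *A router used in this way always holds fewer than $2n$ edges.*

**Proof:** Let $q=\lceil\log_2n\rceil$. Consider a cycle and its most recently inserted edge. The other edges were present at that insertion, so the cycle has more than $2q+1$ edges.

Suppose there are at least $2n$ edges. Repeatedly removing vertices of degree at most two leaves a nonempty subgraph of minimum degree at least three. From any of its vertices there are at least $3\cdot2^{q-1}>n$ non-backtracking walks of length $q$. They have distinct endpoints, since there is no cycle of length at most $2q$. This is a contradiction. $\square$

On such graphs, breadth-first search is a router with $h=2\lceil\log_2n\rceil$ and $\tau=O(n)$. Faster routers come from the following theorem, the only external result needed for our upper bounds.

**Theorem 2.1** (Haeupler et al., 2024, Theorem 1.3 and the path reporting stated after it). *There is a constant $c>0$ with the following property. For $1/\log^cn\le\epsilon\le1$, there is a deterministic distance oracle for undirected unit-length graphs on $n$ vertices under edge insertions and deletions, with approximation factor $\alpha=2^{\mathrm{poly}(1/\epsilon)}$. The worst-case update time is $O(n^\epsilon)$ and the query time is $O(\epsilon^{-4}\log\log n)$. An $\alpha$-approximate shortest path $P$, not necessarily simple, is reported in additional time $O(|P|)$. Initialization on the empty graph takes time $O(n^{1+\epsilon})$.*

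To obtain a router, fail if the estimate exceeds $2\alpha\lceil\log_2n\rceil$. Otherwise request a path, which has at most $2\alpha^2\lceil\log_2n\rceil$ edges, and erase its loops. We use two settings:

- **R1:** $\epsilon$ is fixed, so $h=O(\log n)$ and $\tau=O(n^\epsilon)$, with constants depending on $\epsilon$.
- **R2:** $\epsilon=1/\log\log n$, so $h=n^{o(1)}$ and $\tau=n^{o(1)}$.

All running times below are worst-case times per round. They follow an initialization which costs $O(n)$ times the stated bound.

### 2.2 Problem Statement

In round $t$ the learner receives a pair $e_t$, makes a prediction, and observes $y_t\in\{-1,1\}$.

**Total orders.** There is an unknown vector $u$ whose entries are a permutation of $[n]$, and $y_t=\operatorname{sign}(u(e_t))$. The learner predicts a label, and we count its mistakes.

**Bradley–Terry models.** The labels are arbitrary and the horizon $T$ is known. The learner outputs $\hat z_t\in\mathbb R$, thereby assigning probability $\sigma(y\hat z_t)$ to the label $y$. Its regret is
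$$R(T,u)=\sum_{t=1}^T\big(\ell(y_t\hat z_t)-\ell(y_tu(e_t))\big),\qquad R(T)=\sup_{u\in\mathbb R^n}R(T,u).$$

As with the halving algorithm and Bayesian mixtures, predictions need not come from a single order or rating vector.

For randomized learners, $u$ is fixed in advance, while pairs and labels may depend on the whole past, including earlier coin tosses. For a fixed sequence of pairs and labels, a bound on $\mathbb E R(T,u)$ for all $u$ is a bound on $\mathbb E R(T)$. Our deterministic bounds hold for all sequences and all $u$ simultaneously.

### 2.3 SC-Adagrad for strongly convex problems

Let $A_t$ be positive diagonal matrices, let $A_0=0$, and let $\theta_{t+1}=\theta_t-A_t^{-1}g_t$. Expanding squares gives
$$\sum_t\langle g_t,\theta_t-\theta^*\rangle\le\frac12\sum_{t,i}(A_t-A_{t-1})_{ii}(\theta_{t,i}-\theta_i^*)^2+\frac12\sum_t\langle g_t,A_t^{-1}g_t\rangle.\tag{2}$$

SC-Adagrad takes $(A_t)_{ii}$ proportional to $\sum_{s\le t}g_{s,i}^2+\delta_{t,i}$, where the damping $\delta_{t,i}$ is non-increasing. Its analysis has three ingredients:

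1. Without a square root in $A_t$, the last sum in (2) is logarithmic.
2. The increases of $A_t$ are cancelled by coordinate-wise strong convexity.
3. The decreases of $\delta_t$ enter the first sum with a negative sign.

Our losses are constant along $u+c\mathbf 1$, so the second ingredient is unavailable in the coordinates $u_i$. Their curvature also vanishes as $|u(e_t)|$ grows. The next section deals with both obstacles.

## 3 Adagrad along Paths (Path-Adagrad)

We store graphs whose edges $f$ carry parameters $\theta_f$, each an estimate of $u(f)$. By (1), a signed sum along a short path estimates $u(e_t)$, and a gradient step changes only the parameters on that path. The graphs are arranged in levels. At level $k$ every edge has diagonal weight $a_k=h4^k$.

Adding an edge of weight $a_k$ increases the metric in (2) by more than the curvature of one round can cancel. The following device gathers the curvature of many rounds into one edge.

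**Definition 3.1.** A *$\kappa$-collector*, where $\kappa\ge1$, receives items $(e,z,m)$ consisting of a pair, a real number and a mass $m\in(0,1]$. After each item it may emit one output $(e,w)$, with the same pair $e$ and some $w\in\mathbb R$. At all times, and for all $u\in\mathbb R^n$ and $r>0$, it satisfies
$$\sum_{\text{outputs }(e,w)}\phi_r(u(e)-w)\le\sum_{\text{items }(e,z,m)}m\,\phi_r(u(e)-z),\tag{C1}$$
$$\sum_{\text{items }(e,z,m)}m\le\kappa\,(N+n),\tag{C2}$$
where $N$ is the number of outputs.

The *random collector* emits $(e,z)$ with probability $m$. Each item is determined before its coin is tossed. Hence, for every fixed $u$ and $r$, both conditions hold in expectation with $\kappa=1$. A deterministic collector is constructed in Section 4.1.

---

**Algorithm 1: Path-Adagrad**

**Input:** integers $K\ge1$ and $\bar K\ge0$, and a number $\lambda\ge1$.

Set $R=32\kappa\lambda$. For $-K\le k\le\bar K$, set $a_k=h4^k$ and $r_k=R\max\{1,2^{-k}\}$.

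Level $-K$ is a fixed star with an extra vertex $0$ and edges $f=(i,0)$, with $\theta_f=w_f=0$. It answers each query with a path of two edges. Every higher level has its own router and its own collector.

**Predict**$(e)$:

1. Find the largest $k\le\bar K$ such that all levels $-K,\dots,k$ return a path for $e$. Let $P$ be the path at level $k$.
2. Return $k$ and $z=\sum_{f\in P}s_f\theta_f$.

**Update**$(g,c)$, with $e,k,P,z$ from the preceding prediction:

1. For each $f\in P$, set $\theta_f\leftarrow\theta_f-s_fg/a_k$.
2. If $k>-K$, delete every $f\in P$ with $|\theta_f-w_f|>r_k/2$.
3. If $k<\bar K$, give the item $(e,z,c/(2hR))$ to the collector of level $k+1$. If it emits $(e,w)$, insert $e$ at level $k+1$ with $\theta_e=w_e=w$.

---

The number $w_f$ records the initial value of $\theta_f$. Each insertion creates a new edge, even if its pair has been stored before. An insertion at level $k+1$ always follows a failed query there, so Lemma 2.2 applies.

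Let $J=K+\bar K$ be the number of levels above the star. A round takes time $O((J+h)\tau)$, plus at most one call to a collector.

In our applications $c$ is proportional to $g^2/a_k$, or to its expectation under the probabilities $\sigma(\pm z)$. Thus a level gains weight in proportion to the squared gradients, and the stepsize is the inverse weight, as in SC-Adagrad.

**Note:** Several components have precedents. Cesa-Bianchi et al. (2012) predict the sign of a link from a path of known links. Kelner et al. (2013) solve Laplacian systems by updates along cycles, and Chen et al. (2022) use dynamic graph structures for such updates in flow problems. Online importance sampling of curvature appears in Cohen et al. (2016) and, for Newton-type learners, in Calandriello et al. (2017). Koutis (2014) sparsifies graphs using disjoint spanners, which is the idea behind our deterministic collector. What we add is the regret accounting of Lemma 3.2, in which deleted coordinates pay for later rounds.

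### 3.1 Analysis

Fix $u\in\mathbb R^n$ and put $u_0=0$. For an edge $f$ of level $k$, let $\bar\theta_f$ be its parameter at deletion, or its final parameter if it is never deleted. Define
$$\Gamma_f=\frac{a_k}2\Big((w_f-u(f))^2-(\bar\theta_f-u(f))^2\Big).$$
For a deleted edge, these two terms correspond to the increase and the later decrease of the metric in (2).

**Lemma 3.1.** *Suppose that every update at level $k$ has $|g|\le\min\{1,2^k\}$. Then every edge $f$ of a level $k>-K$ satisfies*
$$\Gamma_f\le a_k\,\phi_{r_k}(u(f)-w_f)-\frac{hR^2}{16}\,\mathbf 1\{f\text{ is deleted}\}.$$

**Proof:** One update changes $\theta_f$ by at most $|g|/a_k\le\max\{1,2^{-k}\}\le r_k/2$. Before each update we have $|\theta_f-w_f|\le r_k/2$. Therefore $\Delta=\bar\theta_f-w_f$ satisfies $|\Delta|\le r_k$. With $v=u(f)-w_f$,
$$\Gamma_f=a_k\big(\Delta v-\Delta^2/2\big)\le a_k\phi_{r_k}(v)-a_k\Delta^2/4.$$
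If $f$ is deleted, then $a_k\Delta^2/4>a_kr_k^2/16\ge hR^2/16$. $\square$

Let $k_t,z_t,g_t,c_t$ be the values in round $t$, with the convention that $c_t=0$ when $k_t=\bar K$. Put $v_t=u(e_t)-z_t$ and
$$\psi_k(v)=\begin{cases}2^k|v|,&k<0,\\ 2\cdot4^k\min\{v^2,|v|\},&k\ge0.\end{cases}$$
For a round with an update, define
$$S_t(u)=\lambda c_t-g_tv_t-\tfrac12\,4^{-k_t}g_t^2-c_t\psi_{k_t}(v_t).$$
For a round without an update, set $g_t=c_t=0$, so that $S_t(u)=0$.

**Lemma 3.2.** *Suppose that all updates are called with $|g|\le\min\{1,2^k\}$ and $0<c\le1$. Then, for every $u\in[0,2^K]^n$ and every $T$,*
$$\sum_{t=1}^TS_t(u)\le200\,J\,n\,h\,\kappa^2\lambda^2.$$
*With random collectors, the same bound holds in expectation with $\kappa=1$.*

**Proof:** Consider an update at level $k$ which changes $\theta_f$ to $\theta'_f$. Then
$$\frac{a_k}2\Big((\theta_f-u(f))^2-(\theta'_f-u(f))^2\Big)=s_fg_t(\theta_f-u(f))-\frac{g_t^2}{2a_k}.$$
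We sum over the path, using (1) and $|P|\le h$, and then over all rounds. The left side telescopes for each edge, which gives
$$\sum_t\Big(-g_tv_t-\tfrac12\,4^{-k_t}g_t^2\Big)\le\sum_f\Gamma_f.\tag{3}$$

The edges of the star contribute at most $\frac12a_{-K}\sum_iu_i^2\le nh/2$. Let $D$ be the total number of deleted edges. By Lemma 3.1 and (C1), applied at each level,
$$\sum_f\Gamma_f\le\frac{nh}2+\sum_{t:\,k_t<\bar K}\frac{c_t\,a_{k_t+1}}{2hR}\,\phi_{r_{k_t+1}}(v_t)-\frac{hR^2}{16}D.\tag{4}$$

We have $a_{k+1}/(2hR)=2\cdot4^k/R$. For $k<0$, Lemma 2.1 gives $\phi_{r_{k+1}}(v)\le R2^{-k-1}|v|$. For $k\ge0$, it gives $\phi_{r_{k+1}}(v)\le R\min\{v^2,|v|\}$. Hence the sum over $t$ in (4) is at most $\sum_tc_t\psi_{k_t}(v_t)$.

It remains to bound $D$ from below. By (C2), the total number of insertions is at least $\sum_tc_t/(2hR\kappa)-nJ$. By Lemma 2.2, at most $2nJ$ inserted edges are still present. Using $R=32\kappa\lambda$, we obtain
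$$\frac{hR^2}{16}D\ge\frac{hR^2}{16}\Big(\frac{\sum_tc_t}{2hR\kappa}-3nJ\Big)=\lambda\sum_tc_t-192\,Jnh\kappa^2\lambda^2.\tag{5}$$
Combining (3), (4) and (5) proves the claim.

With random collectors, all quantities take finitely many values over $T$ rounds. Conditions (C1) and (C2) enter linearly with deterministic coefficients, and every other step holds for each realization. We may therefore take expectations. $\square$

For total orders we run Algorithm 1 with $K=\lceil\log_2n\rceil$, $\bar K=0$ and $\lambda=1$. The prediction is $\operatorname{sign}(z_t)$. After a mistake we call Update$(-y_t2^{k_t},1)$, and otherwise we make no update.

**Theorem 3.1.** *On every sequence consistent with a total order, this learner makes at most*
$$400\,n\,h\,\kappa^2\lceil\log_2n\rceil$$
*mistakes. With random collectors, the bound holds in expectation with $\kappa=1$.*

**Proof:** The vector of ranks $u$ lies in $[0,2^K]^n$. On a mistake, $y_tz_t\le0$ and $y_tu(e_t)\ge1$. Hence $y_tv_t=|v_t|\ge1$ and $-g_tv_t=2^{k_t}|v_t|$. If $k_t<0$, then
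$$S_t(u)=1+2^{k_t}|v_t|-\tfrac12-2^{k_t}|v_t|=\tfrac12.$$
If $k_t=0$, then $c_t=0$ and $S_t(u)=|v_t|-\frac12\ge\frac12$. Lemma 3.2 with $J=K$ gives the result, for any number of rounds. $\square$

Using the routers R1 with parameter $\epsilon/2$ gives our first main bound.

**Corollary 3.1.** *For every fixed $\epsilon>0$, a total order on $n$ items can be learned with $O(n\log^2n)$ expected mistakes in time $O(n^\epsilon)$ per round.*

The margin is used only at the top level. The ratio between the range of $u$ and the margin determines only the number of levels, and so it enters logarithmically.

## 4 Bradley–Terry Models with Unbounded Ratings

For log-loss we use the levels in two ways. At negative levels the estimate $z_t$ is coarse. We then predict its sign with high confidence and update as for total orders. At nonnegative levels we take a logistic gradient step, and we move the prediction slightly towards zero. This shift replaces the squared gradient in the regret by the curvature $\sigma'(z_t)$. It plays the role of the improper correction of Jézéquel et al. (2020).

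---

**Algorithm 2: Path-Adagrad for Bradley–Terry models**

Initialize Algorithm 1 with $K=\bar K=\lceil\log_2(nT)\rceil$ and $\lambda=6+\log(1+T)$.

For $t=1,\dots,T$, obtain $(k,z)$ from Predict$(e_t)$ and proceed as follows.

- If $k<0$, predict $\hat z_t=\operatorname{sign}(z)\log T$. If $y_t\ne\operatorname{sign}(z)$, call Update$(-y_t2^k,\,1)$.
- If $k\ge0$, predict $\hat z_t=z-\frac12\,4^{-k}\tanh(z/2)$. Then call Update$\big(-y_t\sigma(-y_tz),\ 4^{-k}\sigma'(z)/6\big)$.

---

We first show that the range covered by the levels suffices for every comparator.

**Lemma 4.1.** *For every $u\in\mathbb R^n$ there is $u'\in[0,(n-1)\log T]^n$ such that $\ell(yu'(e))\le\ell(yu(e))+1/T$ for all pairs $e$ and labels $y$.*

**Proof:** Sort the entries of $u$ and move the smallest to zero. Replace each gap between neighbours by its minimum with $\log T$. By symmetry it suffices to consider pairs with $u(e)\ge0$. Either $u'(e)=u(e)$, or $\log T\le u'(e)\le u(e)$. In the second case, $\ell(-u'(e))\le\ell(-u(e))$ and $\ell(u'(e))\le1/T$. $\square$

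The next lemma handles the nonnegative levels. Its second half is the self-concordance estimate of Bach (2010).

**Lemma 4.2.** *Let $0\le\rho\le1$ and $x,z\in\mathbb R$, and let $y\in\{-1,1\}$. Put $\hat z=z-\frac\rho2\tanh(z/2)$, $g=-y\sigma(-yz)$ and $v=x-z$. Then*
$$\ell(y\hat z)-\ell(yx)\le\rho\,\sigma'(z)-gv-\frac\rho2g^2-\frac{\sigma'(z)}3\min\{v^2,|v|\}.$$

**Proof:** Let $q(y)=\sigma(yz)\exp\big(\rho\,\sigma(-yz)^2/2\big)$ and $Z=q(1)+q(-1)$. Since $\sigma(-z)^2-\sigma(z)^2=-\tanh(z/2)$, we have $\log(q(1)/q(-1))=\hat z$. Therefore $\sigma(y\hat z)=q(y)/Z$. The inequality $e^s\le1+2s$ on $[0,1]$ gives
$$Z\le1+\rho\big(\sigma(z)\sigma(-z)^2+\sigma(-z)\sigma(z)^2\big)=1+\rho\,\sigma'(z).$$
It follows that
$$\ell(y\hat z)\le\ell(yz)-\frac\rho2g^2+\rho\,\sigma'(z).\tag{6}$$

The function $x\mapsto\ell(yx)$ has derivative $g$ at $z$ and second derivative $\sigma'$. As $|(\log\sigma')'|\le1$, we have $\sigma'(z+s)\ge\sigma'(z)e^{-|s|}$. Taylor's formula yields
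$$\ell(yx)\ge\ell(yz)+gv+\sigma'(z)\big(e^{-|v|}+|v|-1\big).\tag{7}$$
On $[0,1]$, the function $e^{-s}+s-1$ is at least $s^2/2-s^3/6\ge s^2/3$. It is convex and vanishes at zero, so for $s\ge1$ it is at least $s/e\ge s/3$. Subtracting (7) from (6) completes the proof. $\square$

**Theorem 4.1.** *For every sequence of pairs and labels, Algorithm 2 satisfies*
$$R(T)\le400\,n\,h\,\kappa^2\,\lceil\log_2(nT)\rceil\,\big(6+\log(1+T)\big)^2+2.$$
*With random collectors, the same bound with $\kappa=1$ holds for $\mathbb ER(T,u)$, for every $u\in\mathbb R^n$.*

**Proof:** By Lemma 4.1 we may assume $u\in[0,2^K]^n$, at an additive cost of one. This replacement does not depend on the sequence. All updates meet the conditions of Lemma 3.2. We claim that every round satisfies
$$\ell(y_t\hat z_t)-\ell(y_tu(e_t))\le S_t(u)+1/T.\tag{8}$$
We drop the index $t$ and distinguish four cases.

*Case 1: $k<0$ and $y=\operatorname{sign}(z)$.* The learner loses $\log(1+1/T)\le1/T$. The loss of $u$ is nonnegative, and $S(u)=0$.

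*Case 2: $k<0$ and $y\ne\operatorname{sign}(z)$.* The learner loses $\log(1+T)\le\lambda-\frac12$. Since $yz\le0$ and $2^{k+1}\le1$,
$$\ell(yu(e))\ge\max\{0,-yu(e)\}\ge\max\{0,-yv\}\ge2^k(|v|-yv).$$
The left side of (8) is therefore at most $\lambda-\frac12+2^kyv-2^k|v|=S(u)$.

*Case 3: $0\le k<\bar K$.* Let $\rho=4^{-k}$, so that $c=\rho\,\sigma'(z)/6$. Then $\lambda c\ge\rho\,\sigma'(z)$ and
$$c\,\psi_k(v)=\frac{\sigma'(z)}3\min\{v^2,|v|\}.$$
Lemma 4.2 bounds the left side of (8) by $S(u)$.

*Case 4: $k=\bar K$.* Here $c=0$ by our convention. Lemma 4.2 gives the bound $S(u)+4^{-\bar K}\le S(u)+1/T$.

Summing (8) and applying Lemma 3.2 with $J=2K$ proves the theorem. $\square$

The routers R1 with parameter $\epsilon/2$ give the following.

**Corollary 4.1.** *For every fixed $\epsilon>0$, there is a learner with time $O(n^\epsilon\log T)$ per round such that*
$$\mathbb ER(T,u)=O\big(n\log n\,\log(nT)\log^2T\big)$$
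*uniformly over $u\in\mathbb R^n$.*

### 4.1 Deterministic Path-Adagrad

The collectors are the only source of randomness. To replace them, we combine many light edges into one heavy edge whenever they form enough disjoint short paths between its endpoints. Each such merge loses a factor $O(h^2)$ of the mass, so we use only a few stages of merging. Very light items are first added up separately for each pair. This makes the number of stages independent of $T$.

---

**Algorithm 3: Deterministic collector**

**Input:** an integer $L\ge1$. Set $Q=\lceil n^{1/L}\rceil$, and $\mu_j=Q^{j-L}$ for $0\le j\le L$.

Each pair has a buffer, which stores the total mass of its items and the mass-weighted mean of their values $z$. Nonempty buffers are kept in a balanced search tree. Each stage $j<L$ has $Qh$ routers, whose edges $f$ carry labels $w_f$.

On receiving $(e,z,m)$:

1. Add the item to the buffer of $e$. If its mass $M$ is less than $\mu_0$, stop.
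2. Let $w$ be the mean of the buffer, and let $j\le L$ be the largest index with $\mu_j\le M$. Empty the buffer and create a *token* $(e,w)$ of stage $j$.
3. While $j<L$, query $e$ in all routers of stage $j$.
   - If a query fails, store the token in that router as an edge $e$ with label $w$, and stop.
   - Otherwise *merge*. For the returned paths $P_1,\dots,P_{Qh}$, compute $w^{(l)}=\sum_{f\in P_l}s_fw_f$. Delete all edges of these paths. Replace $w$ by the mean of the $w^{(l)}$, and increase $j$ by one.
4. Emit $(e,w)$.

---

**Lemma 4.3.** *Algorithm 3 is a $\kappa$-collector with $\kappa=2Q(2h^2)^L$. It takes time $O(LQh^2\tau+\log n)$ per item.*

**Proof:** For (C1), fix $u$ and $r$. Give a buffered item the *value* $m\,\phi_r(u(e)-z)$, and give a token of stage $j$ the value $\mu_j\phi_r(u(e)-w)$. Step 2 does not increase the total value, by convexity and $\mu_j\le M$. For a merge with result $w$, identity (1) and Lemma 2.1 give
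$$\mu_{j+1}\phi_r(u(e)-w)\le\frac{\mu_j}h\sum_{l=1}^{Qh}\phi_r\big(u(e)-w^{(l)}\big)\le\mu_j\sum_{l=1}^{Qh}\sum_{f\in P_l}\phi_r(u(f)-w_f).$$
The paths lie in different routers, so the right side is the value of the deleted tokens. Thus merging does not increase the total value either. Values are nonnegative and $\mu_L=1$, which proves (C1).

For (C2), give a token of stage $j$ the *weight* $(2h^2)^j\mu_j$. A merge consumes at most $Qh^2+1\le2Qh^2$ tokens of stage $j$ and creates one of stage $j+1$. Hence it does not decrease the total weight.

In Step 2 we have $M\le Q\mu_j$. For $j<L$ this follows from the choice of $j$, and for $j=L$ from $M\le\mu_0+1\le2\le Q$. Consequently, the mass which has left the buffers is at most $Q$ times the total weight of the stored and emitted tokens.

The emitted tokens have total weight $N(2h^2)^L$. By Lemma 2.2, stage $j<L$ stores at most $2nQh$ tokens. Since $Q\mu_j\le1$ and $h\ge2$, the stored weight is at most
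$$2nh\sum_{j<L}(2h^2)^j\le n(2h^2)^L.$$
The buffers hold mass at most $n^2\mu_0\le n$. The total mass received is therefore at most $n+Q(2h^2)^L(N+n)$, which implies (C2).

Finally, an item causes one buffer operation and $O(Qh^2)$ router operations per stage. $\square$

**Theorem 4.2.** *There are deterministic learners with the following guarantees, where the terms $o(1)$ depend only on $n$.*

1. *Total orders are learned with $n^{1+o(1)}$ mistakes, in time $n^{o(1)}$ per round.*
2. *For every sequence of pairs and labels, the regret against all Bradley–Terry models satisfies $R(T)\le n^{1+o(1)}\log^3T$, in time $n^{o(1)}\log T$ per round.*

**Proof:** Use the routers R2, so that $\log h=o(\log n)$ and $\tau=n^{o(1)}$. Run Algorithm 3 with $L=\lceil\sqrt{\log n/\log h}\,\rceil$. Then
$$\log Q\le1+\sqrt{\log n\log h},\qquad L\log(2h^2)\le3\sqrt{\log n\log h}+3\log h.$$
Both quantities are $o(\log n)$. By Lemma 4.3, $\kappa$ and the time per item are $n^{o(1)}$. The claims follow from Theorems 3.1 and 4.1 and the running time of Algorithm 1. $\square$

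In particular, all updates of the order learner together take time $n^{1+o(1)}$, however long the sequence is.

## 5 Comparison of the Bounds

Our results are theoretical, so we compare guarantees in place of experiments.

**Total orders:** The bound for the Perceptron is its usual margin bound, applied to the vector of ranks.

| Method | Mistakes | Time per round |
|---|---|---|
| Perceptron | $O(n^3)$ | $O(1)$ |
| Table of observed pairs | $O(n^2)$ | $O(1)$ |
| Goldman et al. (1993), randomized | $O(n\log n)$ | $\mathrm{poly}(n)$ |
| Corollary 3.1, randomized | $O(n\log^2n)$ | $O(n^\epsilon)$ |
| Theorem 4.2, deterministic | $n^{1+o(1)}$ | $n^{o(1)}$ |

**Bradley–Terry models:** Here $B$ bounds the Euclidean norm of the comparator. The first two bounds are from Matsumoto et al. (2015), under their condition ensuring finite optimal ratings. The bound for mixtures uses Lemma 4.1.

| Method | Regret | Time per round |
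|---|---|---|
| Gradient descent | $O(n^{3/2}\sqrt T\log T)$ | $O(1)$ and a projection |
| Regularized leader | $O(n^{5/2}T^{1/3}\log T)$ | a convex program |
| One Krichevsky–Trofimov estimator per pair | $O(n^2\log T)$ | $O(1)$ |
| Jézéquel et al. (2020) | $O(nB\log(BT))$ | at least $n^2$ |
| Bayesian mixtures | $O(n\log(nT))$ | $\mathrm{poly}(n,T)$ |
| Corollary 4.1, randomized | $O(n\log n\log(nT)\log^2T)$ | $O(n^\epsilon\log T)$ |
| Theorem 4.2, deterministic | $n^{1+o(1)}\log^3T$ | $n^{o(1)}\log T$ |

**Lower bounds:** Two standard arguments show how much room remains.

For orders, insert the items one at a time by binary search and answer every comparison with a fair coin. The answers are consistent with an order, and there are at least $\sum_{i\le n}\lfloor\log_2i\rfloor$ of them. Every learner therefore makes $\Omega(n\log n)$ expected mistakes.

For log-loss, divide the rounds evenly among $\lfloor n/2\rfloor$ disjoint pairs. Each pair is a separate Bernoulli prediction problem, with minimax regret logarithmic in its length (Krichevsky & Trofimov, 1981). This gives $\Omega(n\log(T/n))$ once $T/n$ exceeds a constant.

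The randomized bounds are thus optimal up to polylogarithmic factors, and the deterministic ones up to a further factor $n^{o(1)}$.

## 6 Conclusion

Total orders and unrestricted Bradley–Terry models can be learned from adversarial comparisons with almost optimal guarantees, at a cost per round that is subpolynomial in the number of items. A diagonal step without a square root suffices, provided that the coordinates are edges of sparse graphs and are deleted once they have moved too far.

The algorithms are improper, and the fast routers make them of theoretical interest for now. We have not removed the remaining logarithmic factors, nor reached polylogarithmic time per round. A router with polylogarithmic $h$ and $\tau$ would give the latter for the randomized algorithms, with no change to the analysis.
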